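# Convexity, Metric Entropy, and the Disagreement Coefficient in Agnostic Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For classification boundaries of smoothness $\alpha$ in $d$ variables, Wang (2011) showed that the disagreement coefficient grows with exponent $d/(\alpha+d)$. This equals $p/(1+p)$, where $p=d/\alpha$ is the exponent of the metric entropy. We ask whether the entropy constrains the disagreement coefficient when no derivatives are available, and find that convexity of the class of boundaries is enough. For every convex class, under a marginal comparable to a product measure, the exponent $\gamma$ of the disagreement coefficient satisfies
$$\frac{p}{2+p}\le\gamma\le\min(p,1),$$
and every value in this range occurs. The proof rests on a change of density for convex subsets of $L_1$, which also yields a new active learning algorithm. When $p<1$, the algorithm uses $\tilde O(\varepsilon^{-2+(2-p)/\kappa})$ labels under Tsybakov's noise condition, and $\tilde O((\nu+\varepsilon)^{2-p}/\varepsilon^2)$ labels under arbitrary noise of rate $\nu$. Neither bound involves the disagreement coefficient.

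**Keywords:** active learning, disagreement coefficient, label complexity, metric entropy, convex class

## 1. Introduction

An active learner sees unlabeled examples for free and decides which of them to have labeled. The value of this freedom depends on the hypothesis space. Under the uniform distribution on $[0,1]$, a threshold can be located to accuracy $\varepsilon$ with about $\log\frac1\varepsilon$ labels, whereas an interval may take about $\frac1\varepsilon$ (Dasgupta, 2005). Both spaces have metric entropy of order $\log\frac1\varepsilon$, so their size does not explain the difference.

The usual explanation is a second parameter, the *disagreement coefficient* $\theta(\varepsilon)$ of Hanneke (2007). It is bounded for thresholds and can be as large as $\frac1\varepsilon$ for intervals. The standard guarantees for agnostic active learning multiply $\theta$ by a measure of the size of the class, and the two factors are estimated separately.

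Wang (2011) estimated $\theta$ for classifiers whose boundary is the graph of a function in a Hölder ball. Using Landau–Kolmogorov inequalities between derivatives, he obtained the order $\varepsilon^{-d/(\alpha+d)}$. The entropy of the same class has order $\varepsilon^{-d/\alpha}$, so here one exponent is a function of the other. This raises the question studied in this paper. *Is the disagreement coefficient of a class of boundaries small because the boundaries are smooth, or because there are few of them?*

We keep one property of the Hölder ball: a convex combination of two admissible boundaries is admissible. For such classes we prove the following.

1. Small entropy forces a small disagreement coefficient (Theorem 5), and a small disagreement coefficient forces small entropy (Theorem 6).
2. The resulting inequalities between the two exponents are the only ones that hold (Theorem 10). Wang's value lies strictly inside the possible range.
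3. The disagreement coefficient can be deleted from the label complexity bound (Theorem 11). For entropy exponent $p<1$, the noise-free label complexity of every convex class has exponent exactly $p$.

### 1.1 Related Works

Apart from Wang (2011), the closest bounds on $\theta$ are parametric. Friedman (2009) bounded the limiting disagreement coefficient of regular $m$-parameter families by $O(m^{3/2})$. Mahalanabis (2011) improved this to $O(m)$ through an inequality for symmetric convex bodies, and Theorem 5 extends that inequality from dimension to entropy. Other descriptions of $\theta$ use the version space compression set size (Wiener et al., 2015) or, in the worst case over distributions, the star number (Hanneke and Yang, 2015). We know of no earlier two-sided comparison with metric entropy.

Castro and Nowak (2008) and Locatelli et al. (2018) obtained label complexity bounds without $\theta$ for Hölder boundaries, under a noise condition imposed on every vertical line. Section 3.3 compares their results with ours. For VC classes, Zhang and Chaudhuri (2014) replace $\theta$ by a smaller coefficient, and Hanneke (2025) removes it from the leading term of the agnostic bound. Price and Zhou (2023) compete with the optimal algorithm up to a factor that includes the logarithm of the size of the class. For nonparametric classes that factor is itself a power of $\frac1\varepsilon$.

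Our main lemma is an analogue, for convex sets, of the change of density for subspaces of $L_1$ (Lewis, 1978; Bourgain et al., 1989), which underlies active $\ell_1$ regression (Chen and Dereziński, 2021). From Jambulapati et al. (2023) we take the idea of defining the density as an average over a log-concave measure and then applying the Pajor–Talagrand shifting argument. The cost of their measure is the linear dimension. The new step here is to construct a measure whose cost is an entropy integral.

## 2. Background

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,1\}$ with marginal $\mathcal D_X$, and let $\mathcal H$ be a set of classifiers. Write $er(h)=\Pr(h(X)\ne Y)$. Let $h^*$ minimize the error over $\mathcal H$, and put $\nu=er(h^*)$. The learner receives an i.i.d. pool from $\mathcal D$ with the labels hidden. Its label complexity is the number of labels it must reveal to return, with probability at least $1-\delta$, a classifier of error at most $\nu+\varepsilon$.

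Put $\rho(h,h')=\Pr(h(X)\ne h'(X))$ and $B(h,r)=\{h'\in\mathcal H:\rho(h,h')\le r\}$. For $V\subset\mathcal H$, let $\Delta(V)$ be the outer probability of the set of points on which two members of $V$ disagree.

**Definition 1** *The disagreement coefficients of a target $h$ and of the space $\mathcal H$ are*
$$\theta_h(\varepsilon)=\max\Big\{1,\ \sup_{r\ge\varepsilon}\frac{\Delta(B(h,r))}{r}\Big\},\qquad \theta(\varepsilon)=\sup_{h\in\mathcal H}\theta_h(\varepsilon).$$

**Definition 2** *The problem satisfies Tsybakov's condition with exponent $\kappa\ge1$ if, for some $c_0\ge1$ and all $h\in\mathcal H$,*
$$\rho(h,h^*)\le c_0\,(er(h)-\nu)^{1/\kappa}.$$

This follows from the margin condition used by Wang whenever the Bayes classifier is in $\mathcal H$ (Tsybakov, 2004).

Suppose that Tsybakov's condition holds and that the bracketing entropy of $\mathcal H$ at $\rho$-scale $u$ is $O(u^{-p})$, with $0<p<1$. Then variants of the $A^2$ and DHM algorithms (Balcan et al., 2006; Dasgupta et al., 2007) have label complexity
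$$\tilde O\Big(\theta_{h^*}(\varepsilon^{1/\kappa})\,\varepsilon^{-2+\frac{2-p}{\kappa}}\Big) \tag{1}$$
(Hanneke, 2011; Koltchinskii, 2010). The corresponding passive bound is $\tilde O(\varepsilon^{-2+(1-p)/\kappa})$. Here $\tilde O$ hides powers of $\log\frac1\varepsilon$ and $\log\frac1\delta$.

## 3. Main Results

Section 3.1 defines convex problems. Section 3.2 determines how their disagreement coefficient is related to their entropy, and then bounds their label complexity. Section 3.3 compares the results with earlier work.

### 3.1 Convexity

Let $(\Omega,\mu)$ be any probability space, and let $\|\cdot\|_1$ be the norm of $L_1(\mu)$. The instance space is $\mathcal X=\Omega\times[0,1]$. A measurable function $f:\Omega\to[0,1]$ defines the classifier $h_f$, which labels $(x,t)$ positive exactly when $t\le f(x)$.

**Definition 3 (Convex Problems)** *A problem is convex if $\mathcal H=\{h_f:f\in F\}$ for a convex set $F$ of such functions, and $\mathcal D_X$ has a density with respect to $\mu\otimes\mathrm{Leb}$ that lies between two positive constants $a\le 1\le b$.*

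To exclude pathologies on null sets, we assume that $F$ has a countable subset $F_0$ such that every member of $F$ is a pointwise limit of a sequence in $F_0$. The letter $C$ denotes constants that depend at most on $a$ and $b$. Observe that
$$a\|f-g\|_1\le\rho(h_f,h_g)\le b\|f-g\|_1 .$$

Let $H(u)$ be the logarithm of the least number of closed $L_1(\mu)$ balls of radius $u$ that cover $F$. No bracketing is involved. Define
$$\Psi(r)=\left(\int_0^r\sqrt{\frac{1+H(u)}{u}}\,du\right)^2=r\left(\int_0^1\sqrt{\frac{1+H(ru)}{u}}\,du\right)^2. \tag{2}$$
The function $\Psi$ is nondecreasing, $\Psi(r)/r$ is nonincreasing, and $\Psi(r)\ge4r$. If $H(u)=O(u^{-p})$ with $0<p<1$, then $\Psi(r)=O(r^{1-p})$.

Regions of disagreement are measured by envelopes of boundaries. Let
$$\Gamma(s)=\sup\Big\{\int\max_{i\le k}|f_i-f_0|\,d\mu:\ k\ge1,\ f_0,\dots,f_k\in F,\ \|f_i-f_0\|_1\le s\Big\}.$$

**Proposition 4** *In a convex problem, $\Gamma(s)/s$ is nonincreasing, and*
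$$\frac ab\,\frac{\Gamma(\varepsilon)}{\varepsilon}\le\theta(\varepsilon)\le\max\Big\{1,\frac{4b}{a}\,\frac{\Gamma(\varepsilon)}{\varepsilon}\Big\}.$$

**Proof** Replacing $f_i$ by $f_0+\lambda(f_i-f_0)$ shows that $\Gamma(\lambda s)\ge\lambda\Gamma(s)$ for $0<\lambda\le1$. This is the first claim.

If $\|f_i-f_0\|_1\le\varepsilon/b$, then the region between $f_0$ and $f_i$ lies in the region of disagreement of $B(h_{f_0},\varepsilon)$. Hence $\varepsilon\theta(\varepsilon)\ge a\Gamma(\varepsilon/b)\ge\frac ab\Gamma(\varepsilon)$.

For the upper bound, fix $g\in F$ and $r\ge\varepsilon$. Let $E$ be the pointwise supremum of $|f-g|$ over those $f\in F_0$ with $\|f-g\|_1\le2r/a$. Monotone convergence gives $\int E\,d\mu\le\Gamma(2r/a)$. By bounded convergence, the boundary of every member of $B(h_g,r)$ is a pointwise limit of such $f$. So all disagreement occurs where $|t-g(x)|\le E(x)$, and
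$$\Delta(B(h_g,r))\le2b\,\Gamma(2r/a)\le\frac{4b}{a}\,\frac{\Gamma(\varepsilon)}{\varepsilon}\,r.\qquad\blacksquare$$

### 3.2 Disagreement Coefficient

The first two theorems bound each of $\theta$ and $H$ in terms of the other.

**Theorem 5** *In every convex problem,*
$$\theta(\varepsilon)\le C\,\frac{\Psi(\varepsilon)}{\varepsilon}.$$
*In particular, if $H(u)=O(u^{-p})$ with $0<p<1$, then $\theta(\varepsilon)=O(\varepsilon^{-p})$.*

**Theorem 6** *In every convex problem, for $0<\varepsilon<1$,*
$$H\big(C\varepsilon\,\theta(\varepsilon)\big)\le C\,\theta(\varepsilon)^2\,\log\big(2\theta(\varepsilon)\big)\,\log\frac2\varepsilon .$$

**Corollary 7** *For a convex problem, let*
$$p=\limsup_{u\to0}\frac{\log(1+H(u))}{\log(1/u)},\qquad\gamma=\limsup_{\varepsilon\to0}\frac{\log\theta(\varepsilon)}{\log(1/\varepsilon)}.$$

*(a) We have $\frac{p}{2+p}\le\gamma\le\min(p,1)$, where the left side is read as $1$ if $p=\infty$.*

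*(b) The coefficient $\theta$ is at most polylogarithmic if and only if $H$ is.*

*(c) The coefficient $\theta$ is bounded if and only if $F$ is finite dimensional in $L_1(\mu)$.*

Two mechanisms are at work. If many boundaries leave the target in different small places, then their averages form a large packing. Conversely, conditional averages of a large packing give boundaries that are close in $L_1$ but far apart at a prescribed point. The next two lemmas make these statements quantitative. They are proved in Section 4.

**Lemma 8** *Let $K\ne\{0\}$ be the symmetric convex hull of finitely many functions of $L_1(\mu)$ norm at most $r$. For $j\ge0$, put $r_j=2^{-j}r$ and $K_j=\{g\in K:\|g\|_1\le r_j\}$. Suppose that $K_j$ is covered by at most $e^{H_j}$ balls of radius $r_{j+1}$, where $H_j\ge1$, and that*
$$D=\Big(\sum_{j\ge0}\sqrt{r_jH_j}\Big)^2<\infty.$$
*Then there is a function $w\ge0$ with $W:=\int w\,d\mu\le12D$ and the following properties.*

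*(i) Every $g\in K$ satisfies $|g|\le w$ almost everywhere.*

*(ii) Let $q\ge1$ and $0<\zeta\le1$. A subset of $K$ whose points are more than $\zeta$ apart in the norm*
$$\|g\|_{w,q}=\Big(\frac1W\int_{\{w>0\}}\Big|\frac gw\Big|^q\,w\,d\mu\Big)^{1/q}$$
*has at most $\exp(Cq/\zeta)$ elements, where $C$ is absolute.*

**Lemma 9** *Let $F$ be convex, and suppose that $0<s\le u$ and $\Gamma(s)<u/8$. Let $\Pi\subset F$ be a finite set whose points are more than $u$ apart in $L_1(\mu)$ and lie within distance $2u$ of some $f_0\in F$. Then*
$$\log_2|\Pi|\le5\Big(\frac us\Big)^2\log\Big(1+\frac us\Big).$$

**Proof of Theorem 5** Let $f_0,\dots,f_k\in F$ satisfy $\|f_i-f_0\|_1\le r$, and let $K$ be the symmetric convex hull of the differences $f_i-f_0$. We may assume that $K\ne\{0\}$ and $\Psi(r)<\infty$.

The set $F-F$ is convex and symmetric, so it contains $K$. It is covered by $e^{2H(u)}$ balls of radius $2u$. Lemma 8 therefore applies with $H_j=2+2H(r_j/4)$. Each term $\sqrt{r_jH_j}$ is at most a constant times the part of the first integral in (2) over $[r_j/8,r_j/4]$. Hence
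$$W\le C_0\Psi(r) \tag{3}$$
for an absolute constant $C_0\ge1$. Part (i) gives $\Gamma(r)\le C_0\Psi(r)$, and Proposition 4 finishes the proof. ∎

**Proof of Theorem 6** Let $u=\frac{9b}{a}\varepsilon\theta(\varepsilon)$. By Proposition 4, the pair $(2^i\varepsilon,2^iu)$ satisfies the hypothesis of Lemma 9 for every $i\ge0$.

Let $M(v)$ be the logarithm of the largest size of a subset of $F$ whose points are more than $v$ apart. A maximal such set is a $v$-net with centers in $F$. Thus $H\le M$, and Lemma 9 gives
$$M(2^iu)\le M(2^{i+1}u)+5(u/\varepsilon)^2\log(1+u/\varepsilon).$$
Since $M(v)=0$ for $v\ge1$, it suffices to add at most $\log_2\frac2\varepsilon$ of these inequalities. ∎

**Proof of Corollary 7** (a) We always have $\gamma\le1$, and Theorem 5 gives $\gamma\le p$ when $p<1$. If $\gamma<\gamma'<1$, then Theorem 6 gives
$$H(C\varepsilon^{1-\gamma'})=O\big(\varepsilon^{-2\gamma'}\log^2\tfrac1\varepsilon\big).$$
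Hence $p\le2\gamma'/(1-\gamma')$, that is, $\gamma'\ge p/(2+p)$.

(b) If $H(u)=O(\log^k\frac2u)$, then (2) gives $\Psi(\varepsilon)/\varepsilon=O(\log^k\frac2\varepsilon)$, and Theorem 5 applies. The converse follows from Theorem 6.

(c) If $F$ has dimension $m\ge1$, the proof of Theorem 5 works with $H_j=m\log5$ and gives $\theta\le Cm$. If $\theta$ is bounded, Theorem 6 gives $H(u)=O(\log\frac2u)$. A convex set of dimension at least $m$ contains an $m$-simplex, so it has $H(u)\ge m\log\frac1u-O(1)$. The dimension is therefore finite. ∎

We now show that part (a) cannot be improved for any value of $p$.

**Theorem 10** *Let $0<p<\infty$ and $\frac p{2+p}\le\gamma\le\min(p,1)$. There is a convex problem on the unit square, with uniform marginal, for which*
$$H(u)=\Theta(u^{-p})\qquad\text{and}\qquad\theta(\varepsilon)=\Theta(\varepsilon^{-\gamma}).$$
*The same order of the disagreement coefficient holds at the flat target $f\equiv\frac12$.*

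**Proof** Assume first that $\gamma<1$. Divide $[0,\frac12)$ into intervals $I_k$ and $[\frac12,1)$ into intervals $I'_k$, $k\ge1$, both of length $\frac1{2k(k+1)}$. We place a vector $v\in\mathbb R^n$ on an interval $I$ as the step function equal to $nv_i/|I|$ on the $i$th of $n$ equal parts. The $L_1$ norm of this function is the $\ell_1$ norm $|v|_1$.

For $m=2^k$, let $O_m$ be an orthogonal matrix with entries $\pm m^{-1/2}$. Define
$$P_k=\{z=(v,O_mv)\in\mathbb R^{2m}:|z|_\infty\le c\,m^{-1-1/p}\},\qquad P_k'=\{v\in\mathbb R^m:|v|_1\le c\,m^{-1/\gamma}\}.$$
Let $F$ consist of all $f$ such that, for every $k$, the function $f-\frac12$ is given by a member of $P_k$ on $I_k$ and by a member of $P'_k$ on $I'_k$. This class is convex. Its members take values in $[0,1]$ if $c=c(p,\gamma)>0$ is small enough.

*Entropy.* Both $P_k$ and $P_k'$ have dimension $2^k$, and both have radius $O(2^{-k/p})$ because $\gamma\le p$. Given $n$, cover the blocks with $k\le n$ at radius $2^{-n/p}2^{k-n}$, and replace the others by zero. The total error is $O(2^{-n/p})$. The logarithm of the size of the cover is $O\big(\sum_{k\le n}2^k(1+n-k)\big)=O(2^n)$. So $H(u)=O(u^{-p})$.

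For the lower bound, put $\beta=cm^{-1-1/p}$. By the theorem of Vaaler (1979), every central $m$-dimensional section of $[-\beta,\beta]^{2m}$ has volume at least $(2\beta)^m$. The set $P_k$ is such a section. Since $|z|_2^2\le|z|_1|z|_\infty$, a subset of $P_k$ of $\ell_1$ diameter at most $m\beta/35$ has Euclidean diameter at most $\beta\sqrt{2m/35}$. A Euclidean ball of radius $R$ in $\mathbb R^m$ has volume at most $(2\pi eR^2/m)^{m/2}$, so this subset has volume at most $(4\pi e/35)^{m/2}\beta^m\le\beta^m$. Hence $H(cm^{-1/p}/70)\ge m\log2$.

*Disagreement.* Each half of $z=(v,O_mv)$ is the image of the other half under a matrix with entries $\pm m^{-1/2}$. Therefore $|z|_\infty\le|z|_1/\sqrt m$, as in the uncertainty principle of Donoho and Stark (1989). Bounding the envelope one coordinate at a time gives
$$\Gamma(s)\le\sum_{m=2^k}\Big[\min\big(2s\sqrt m,\ 4cm^{-1/p}\big)+\min\big(sm,\ 2cm^{1-1/\gamma}\big)\Big]=O\big(s^{1-\frac p{2+p}}+s^{1-\gamma}\big).$$
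Thus $\theta(\varepsilon)=O(\varepsilon^{-\gamma})$.

For small $\varepsilon$, take the largest $m=2^k$ with $cm^{-1/\gamma}\ge\varepsilon$. The $m$ coordinate vectors of length $\varepsilon$ belong to $P'_k$. They disagree with the flat target on $m$ disjoint sets of mass $\varepsilon$. The coefficient of that target is therefore at least $m=\Omega(\varepsilon^{-\gamma})$.

Finally, let $\gamma=1$, so that $p\ge1$. On $[\frac12,1)$, use instead all right-continuous step functions with values in $[0,1]$ and total variation at most $1$. Their entropy is $O(1/u)$, by the bound for monotone functions (van der Vaart and Wellner, 1996, Theorem 2.7.5). Bumps of height $\frac12$ and width $2\varepsilon$ give a disagreement coefficient of order $1/\varepsilon$. ∎

#### 3.2.1 Label Complexity for Convex Problems

Inserting Theorem 5 into (1) would charge for the entropy twice. Part (ii) of Lemma 8 lets us pay for it once.

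We describe the noise by a nondecreasing function $R:(0,1]\to(0,1]$, with $R(s)\ge s$ and $R(s)/s$ nonincreasing, such that
$$er(h)\le\nu+s\quad\Longrightarrow\quad\rho(h,h^*)\le R(s)\qquad(h\in\mathcal H). \tag{4}$$
The choice $R(s)=\min(1,2\nu+s)$ is always valid, and $\nu$ may be replaced there by any upper bound. Under Tsybakov's condition we may take $R(s)=\min(1,c_0s^{1/\kappa})$.

**Theorem 11** *Consider a convex problem with $\Psi(1)<\infty$ that satisfies (4). Let $0<\varepsilon<1$, $0<\delta<\frac12$ and $L=\log(\Psi(1)/\varepsilon)$. There is a pool-based algorithm which, given $F,\mu,a,b$ and $R$, has label complexity at most*
$$C\,\frac{R(\varepsilon)\,\Psi(R(\varepsilon))}{\varepsilon^2}\;L^4\Big(L+\log\frac1\delta\Big).$$

The algorithm repeatedly compares the current boundary with all boundaries near it. The next lemma, also proved in Section 4, gives the cost of one comparison.

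**Lemma 12** *In a convex problem with $\Psi(1)<\infty$, let $0<\eta\le r\le1$, $0<\delta<\frac12$ and $L_\eta=\log(\Psi(1)/\eta)$. Let $S\subset F$ be a finite set lying within $L_1(\mu)$ distance $r$ of $f_0\in S$. Then*
$$C\,\frac{r\Psi(r)}{\eta^2}\,L_\eta^3\Big(L_\eta+\log\frac1\delta\Big)$$
*labels suffice to estimate $er(h_f)-er(h_{f_0})$ within $\eta$, simultaneously for all $f\in S$, with probability at least $1-\delta$.*

**Proof of Theorem 11** Let $S\subset F$ be a finite $\frac{\varepsilon}{4b}$-net of $F$. It contains a function $f^\circ$ of excess error at most $\varepsilon/4$. Put $\varepsilon_i=2^{-i}$, and let $I$ be the least integer with $\varepsilon_I\le\varepsilon$. Start from any $f_0\in S$, and for $i=0,\dots,I-1$ do the following.

1. Set $r_i=\min(1,2R(\varepsilon_i)/a)$ and $S_i=\{f\in S:\|f-f_i\|_1\le r_i\}$.
2. On a fresh part of the pool, apply Lemma 12 to $S_i$ with center $f_i$, accuracy $\varepsilon_i/8$ and failure probability $\delta/I$.
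3. Let $f_{i+1}$ be a member of $S_i$ with the smallest estimate.

Return $h_{f_I}$.

With probability at least $1-\delta$, all the estimates are accurate. On this event we show by induction that $f_i$ has excess error at most $\varepsilon_i$. This is trivial for $i=0$. If it holds for some $i<I$, then (4) applies to both $f_i$ and $f^\circ$ with $s=\varepsilon_i$, so $f^\circ\in S_i$. The excess error of $f_{i+1}$ is then at most $\varepsilon/4+\varepsilon_i/4\le\varepsilon_{i+1}$.

It remains to count labels. We have $r_i\Psi(r_i)\le(2/a)^2R(\varepsilon_i)\Psi(R(\varepsilon_i))$. The function
$$s\mapsto\Big(\frac{R(s)}s\Big)^2\,\frac{\Psi(R(s))}{R(s)}$$
is nonincreasing, and $\varepsilon_i>\varepsilon$ in each of the $I\le CL$ rounds. Adding the costs of the rounds proves the theorem. ∎

**Corollary 13** *Fix a convex problem and $0<p<1$.*

*(a) If $H(u)=O(u^{-p})$, then the label complexity is*
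$$\tilde O\Big(\frac{(\nu+\varepsilon)^{2-p}}{\varepsilon^2}\Big)\ \text{ under arbitrary noise},\qquad\tilde O\Big(\varepsilon^{-2+\frac{2-p}\kappa}\Big)\ \text{ under Tsybakov's condition}.$$

*(b) Suppose that some algorithm learns every noise-free target with $O(\varepsilon^{-p})$ labels and success probability at least $\frac12$. Then $H(u)=O(u^{-p})$ and $\theta(\varepsilon)=O(\varepsilon^{-p})$.*

**Proof** Part (a) is Theorem 11 with $\Psi(r)=O(r^{1-p})$.

For (b) we use the counting argument of Kulkarni et al. (1993). Once the pool and the internal randomness are fixed, $n$ labels lead to at most $2^n$ outputs. Choose the target uniformly from a set of boundaries that are more than $2\varepsilon/a$ apart. Each output is $\varepsilon$-accurate for at most one of them, so the set has at most $2^{n+1}$ elements. Thus $H(2\varepsilon/a)\le(n+1)\log2$. Now apply Theorem 5. ∎

For convex problems, then, the disagreement coefficient limits every algorithm: the exponent of the label complexity is at least $\gamma$. When $p<1$, the optimal noise-free exponent is $p$ itself.

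### 3.3 Discussion

*Hölder boundaries.* Let $F$ consist of the $[0,1]$-valued members of a Hölder ball with $\alpha>d$, so that $p=d/\alpha$. Inserting Wang's bound on $\theta$ into (1) gives the exponent
$$2-\frac{2-p}{\kappa}+\frac{p}{(1+p)\kappa}.$$
Corollary 13 removes the last term.

Castro and Nowak (2008) reach the same improved exponent by searching along vertical lines and interpolating with polynomials. They assume membership queries and a two-sided noise condition on each line. Locatelli et al. (2018) make line search adaptive to the parameters, again under a pointwise noise condition. Wang (2011, Section 3.3) explains why Castro and Nowak's procedure can lose its advantage under the ordinary Tsybakov condition. Corollary 13 shows that their rate nevertheless holds under that condition, from a pool, for every convex class of the same entropy. Their minimax lower bound uses uniform marginals that satisfy Definition 2, so the Tsybakov exponent in Corollary 13 cannot be lowered in general.

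*Other classes.* For integer $\alpha>d$, a ball of the Sobolev space $W^{\alpha,1}$ also has entropy $O(u^{-d/\alpha})$ (Birman and Solomjak, 1967). It contains bumps of width $\omega$ and height of order $\omega^{\alpha-d}$. These bumps, together with Theorem 5, show that $\theta(\varepsilon)$ has order $\varepsilon^{-d/\alpha}$ for a ball centered at the flat boundary. This is polynomially larger than in the Hölder case, yet Corollary 13 gives the same label complexity for both classes. Since $\mu$ is arbitrary, our results also cover singular horizontal marginals.

*The role of convexity.* Without convexity, Theorems 5, 6 and 11 all fail. If $F$ consists of the indicators of subintervals of $[0,1]$, then $H$ is logarithmic, while both $\theta$ and the label complexity are at least of order $1/\varepsilon$. If $F$ consists of the binary digits of $x\in[0,1]$, then $\theta\le2$, while $H(u)$ is infinite for $u<\frac14$.

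*Limitations.* Theorem 5 does not recover Wang's exponent $p/(1+p)$ for Hölder balls. By Theorem 10, no argument based only on entropy and convexity can. Wang's finite smoothness theorem also allows densities that vanish along vertical lines, which Definition 3 excludes. Finally, our algorithm needs the noise function $R$, and we make no claim about its running time.

## 4. Proofs of Lemmas 8, 9 and 12: Interpolation Inequalities without Derivatives

Wang's key inequality bounds the supremum of a smooth function in terms of its integral. Lemma 8 plays that role here, with volume estimates in place of derivatives. We use three classical facts.

- **Brunn–Minkowski and Minkowski.** For convex bodies $K_0,\dots,K_J$ in $\mathbb R^n$, the volume of $\sum_j\lambda_jK_j$ is a homogeneous polynomial of degree $n$ in $\lambda\ge0$, and its $n$th root is concave.
- **Symmetrization.** Consequently, $\mathrm{vol}(X)\le\mathrm{vol}(\frac12(X-X))$ for every compact convex set $X$.
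- **Borell's inequality** (Borell, 1974). If $\xi$ is a linear functional of a random vector with a log-concave density, then $(\mathbb E|\xi|^q)^{1/q}\le Cq\,\mathbb E|\xi|$ for all $q\ge1$, with $C$ absolute.

Inequality (5) below is a standard device from proofs of Milman's reverse Brunn–Minkowski inequality (see Pisier, 1989). Property (7) is the one required of additive noise in differential privacy (Hardt and Talwar, 2010).

**Proof of Lemma 8** Let $V$ be the span of $K$, and let $n$ be its dimension. All volumes are taken in $V$. Fix representatives for a basis of $V$, so that evaluation at each $x\in\Omega$ is a linear functional. We first build a small body whose volume changes little when $K$ is added to it. We then turn this body into a random function and read off $w$.

*Step 1: the body.* Put $\lambda_j=\sqrt{DH_j/r_j}$. Then
$$\sum_{j\ge0}\lambda_jr_j=D,\qquad\sum_{j\ge0}\frac{H_j}{\lambda_j}=1,\qquad\lambda_j\to\infty .$$
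Choose $J$ with $\lambda_J\ge n$, and let $A=\sum_{j=0}^J\lambda_jK_j$. Every element of $A$ has norm at most $D$.

The function $v(s_0,\dots,s_J)=\log\mathrm{vol}(\sum_js_jK_j)$ is concave, and it is differentiable at $\lambda=(\lambda_0,\dots,\lambda_J)$. Let $d_j\ge0$ be its partial derivatives there. Homogeneity gives $\sum_j\lambda_jd_j=n$, so $d_J\le1$.

Fix $j<J$, and let $A'=\sum_{i\ne j}\lambda_iK_i$, which is convex and symmetric. Intersecting $K_j$ with the covering balls writes it as a union of at most $e^{H_j}$ compact convex sets $T$. Each of them satisfies $\frac12(T-T)\subset K_{j+1}$. By symmetrization, $\mathrm{vol}(A'+\lambda_jT)\le\mathrm{vol}(A'+\lambda_jK_{j+1})$. Summing over $T$ gives
$$\mathrm{vol}(A)\le e^{H_j}\,\mathrm{vol}(A'+\lambda_jK_{j+1}). \tag{5}$$
Let $\mathbf e_j$ be the coordinate vectors. By (5) and concavity,
$$v(\lambda)-H_j\le v(\lambda-\lambda_j\mathbf e_j+\lambda_j\mathbf e_{j+1})\le v(\lambda)+\lambda_j(d_{j+1}-d_j).$$
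Thus $d_j-d_{j+1}\le H_j/\lambda_j$, and summing over $j$ gives $d_0\le2$. Since $K_0=K$, one more use of concavity yields
$$\mathrm{vol}(A+sK)\le e^{2s}\,\mathrm{vol}(A)\qquad(s\ge0). \tag{6}$$
The dimension $n$ does not appear in this bound.

*Step 2: the random function.* For $z\in V$, let $\psi(z)=\min\{s\ge0:z\in A+sK\}$. This function is convex. It satisfies
$$\|z\|_1\le D+r\psi(z),\qquad|\psi(z+sg)-\psi(z)|\le s\quad(g\in K,\ s\ge0).$$
By (6),
$$\int_Ve^{-3\psi}=\int_0^\infty3e^{-3s}\,\mathrm{vol}(A+sK)\,ds\le3\,\mathrm{vol}(A)\le3\int_Ve^{-4\psi}.$$
Let $Z_0$ have density proportional to $e^{-4\psi}$. The last display says that $\mathbb Ee^{\psi(Z_0)}\le3$, so $\mathbb E\psi(Z_0)\le2$. As $r\le D$, we get $\mathbb E\|Z_0\|_1\le3D$.

Set $Z=4Z_0$. Its density $\varphi$ is log-concave, and
$$e^{-s}\varphi(z)\le\varphi(z+sg)\le e^{s}\varphi(z)\qquad(g\in K,\ s\ge0). \tag{7}$$
Define $w(x)=\mathbb E|Z(x)|$. Then $W=\mathbb E\|Z\|_1\le12D$.

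*Step 3: the two properties.* For $g\in K$ and $s>0$, (7) gives
$$s|g(x)|=\Big|\int_Vz(x)\big(\varphi(z-sg)-\varphi(z)\big)\,dz\Big|\le(e^s-1)\,w(x).$$
Dividing by $s$ and letting $s\to0$ proves (i).

By the inequalities of Jensen and Borell,
$$\mathbb E\|Z\|_{w,q}\le\Big(\frac1W\int_{\{w>0\}}\frac{\mathbb E|Z(x)|^q}{w(x)^q}\,w(x)\,d\mu\Big)^{1/q}\le Cq=:M.$$
So $U=\{z\in V:\|z\|_{w,q}\le2M\}$ has probability at least $\frac12$. Let $g_1,\dots,g_N\in K$ be more than $\zeta$ apart, and put $s=4M/\zeta$. The sets $sg_i+U$ are disjoint, and by (7) each has probability at least $e^{-s}/2$. Hence $N\le2e^{4M/\zeta}$, which proves (ii). ∎

The next proof splits a packing recursively, as Mendelson and Vershynin (2003) do. It bounds the depth of the resulting tree by a convex potential, in the manner of martingale cotype arguments (Pisier, 1975).

**Proof of Lemma 9** *Step 1: every subset has a split that moves its mean.* Let $Q\subset\Pi$ have at least two elements. Let $f$ be uniform on $Q$, and let $m=\mathbb Ef\in F$. An independent copy $f'$ differs from $f$ with probability at least $\frac12$, so
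$$\mathbb E\|f-m\|_1\ge\tfrac12\,\mathbb E\|f-f'\|_1\ge u/4 .$$
For $T\subset Q$, put $g_T=\mathbb E[(f-m)\mathbb I(f\in T)]$. The function $m+g_T$ is a convex combination of members of $Q$, so it belongs to $F$. At each point $x$,
$$\max_{T\subset Q}g_T(x)=\mathbb E\,(f(x)-m(x))_+=\tfrac12\,\mathbb E|f(x)-m(x)| .$$
The integral of this function is at least $u/8$, which exceeds $\Gamma(s)$. By the definition of $\Gamma$, some $T$ has $\|g_T\|_1>s$. This $T$ is neither empty nor all of $Q$.

Split $Q$ into $T$ and $Q\setminus T$, and let $m'$ be the mean of the part that contains $f$. Then
$$\mathbb Em'=m,\qquad\mathbb E\|m'-m\|_1=2\|g_T\|_1>2s. \tag{8}$$

*Step 2: the potential.* Let $E=\max_{f\in\Pi}|f-f_0|$ and $c=(s/u)E$. By Proposition 4, $\|E\|_1\le\Gamma(2u)\le(2u/s)\Gamma(s)$, so $\|c\|_1\le u/4$. We may ignore the points where $E=0$. Define
$$\phi_x(z)=(|z|+c(x))\log\Big(1+\frac{|z|}{c(x)}\Big)-|z|,\qquad\Phi(m)=\int\phi_x\big(m(x)-f_0(x)\big)\,d\mu .$$
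We have $\phi_x''(z)=1/(|z|+c(x))$ and $0\le\phi_x(z)\le|z|\log(1+|z|/c(x))$. Every $m$ in the convex hull of $\Pi$ therefore satisfies
$$0\le\Phi(m)\le2u\log(1+u/s). \tag{9}$$
For the split of Step 1, Taylor's formula, the Cauchy–Schwarz inequality and (8) give
$$\mathbb E\Phi(m')-\Phi(m)\ge\frac12\,\mathbb E\int\frac{(m'-m)^2}{c+|m-f_0|+|m'-f_0|}\,d\mu\ge\frac12\cdot\frac{(2s)^2}{u/4+4u}\ge\frac{2s^2}{5u}. \tag{10}$$

*Step 3: counting.* Starting from $\Pi$, split until only singletons remain. This produces a binary tree with $|\Pi|$ leaves, whose average depth is at least $\log_2|\Pi|$. Multiply (10) by $|Q|/|\Pi|$ and sum over the internal nodes $Q$. These weights add up to the average depth. The left sides telescope, and by (9) their sum is at most $2u\log(1+u/s)$. Therefore
$$\frac{2s^2}{5u}\log_2|\Pi|\le2u\log(1+u/s).\qquad\blacksquare$$

The last proof combines importance weighting (Beygelzimer et al., 2009) with chaining and the median of means (see Lugosi and Mendelson, 2019). At scale $\zeta$, the variance of a link is proportional to $\zeta$, and by Lemma 8 the entropy is proportional to $1/\zeta$. Every scale therefore has the same cost.

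**Proof of Lemma 12** Let $G=S-f_0$, and let $K$ be its symmetric convex hull. If $K=\{0\}$, there is nothing to estimate. Otherwise take $w$ from Lemma 8. By (3), $W\le\overline W:=C_0\Psi(r)$, and $\overline W\ge4r$.

Put $q=\log(\overline W/r)>1$. Let $\ell$ be the least integer such that $\tau:=2^{-\ell}\le\eta/(2b\overline W)$. Both $q$ and $\ell$ are at most $CL_\eta$.

*Step 1: the chain.* Let $G_0=\{0\}$. For $1\le k\le\ell$, let $G_k$ be a maximal subset of $G$ whose points are more than $2^{-k}$ apart in $\|\cdot\|_{w,q}$. Every $g\in G$ lies within $2^{-k}$ of some $\pi_kg\in G_k$. For $k=0$ this follows from Lemma 8(i).

Write $\mathcal E(g)=er(h_{f_0+g})$. Then
$$|\mathcal E(g)-\mathcal E(\pi_\ell g)|\le b\|g-\pi_\ell g\|_1\le bW\tau\le\eta/2 .$$
It is therefore enough to estimate each link $\mathcal E(\pi_kg)-\mathcal E(\pi_{k-1}g)$ within $\eta/(2\ell)$. By Lemma 8(ii), there are at most $\exp(Cq2^k)$ links at level $k$.

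*Step 2: the queries.* Request the label of each pool point $(x,t)$ independently with probability
$$P(x,t)=\frac{\tau w(x)}{\tau w(x)+|t-f_0(x)|}$$
if $w(x)>0$ and $|t-f_0(x)|\le w(x)$, and with probability zero otherwise. Integrating first over $t$ gives
$$\mathbb EP\le2b\tau W\log(1+1/\tau)\le C\tau\overline W\ell . \tag{11}$$

Consider a link at level $k$ with endpoints $g$ and $g'$. Let $\xi$ be zero at an unqueried point. At a queried point with label $y$, let
$$\xi=\frac{\mathbb I[h_{f_0+g}(x,t)\ne y]-\mathbb I[h_{f_0+g'}(x,t)\ne y]}{P(x,t)} .$$
By Lemma 8(i), the two classifiers agree almost surely on $\{P=0\}$. Hence $\mathbb E\xi=\mathcal E(g)-\mathcal E(g')$. Integrating $1/P$ over the region between the two boundaries gives
$$\mathbb E\xi^2\le b\int_{\{w>0\}}|g-g'|\Big(1+\frac{|g|+|g'|}{\tau w}\Big)d\mu .$$

Let $q'$ be the conjugate exponent of $q$. Since $|g|\le w$ and $\|g\|_1\le r$, we have $\|g\|_{w,q'}\le(r/W)^{1/q'}$. Also $\|g-g'\|_{w,q}\le3\cdot2^{-k}$. Hölder's inequality gives
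$$\int_{\{w>0\}}\frac{|g-g'|\,|g|}{w}\,d\mu\le W\,\|g-g'\|_{w,q}\,\|g\|_{w,q'}\le3\cdot2^{-k}\,r\,(W/r)^{1/q}\le3e\,2^{-k}r .$$
The same bound holds with $|g'|$ in place of $|g|$. Using $\|g-g'\|_1\le2r$ and $\tau\le2^{-k}$, we conclude that
$$\mathbb E\xi^2\le\sigma_k^2:=19\,b\,r\,2^{-k}/\tau .$$

*Step 3: the estimates.* At level $k$, divide the pool into blocks of $n_k=\lceil16\ell^2\sigma_k^2/\eta^2\rceil$ points. By Chebyshev's inequality, a block average of $\xi$ errs by more than $\eta/(2\ell)$ with probability at most $\frac14$. By Hoeffding's inequality, the median of $N_k$ block averages does so with probability at most $e^{-N_k/8}$.

Take $N_k=\lceil C(q2^k+\log(2\ell/\delta))\rceil$ with $C$ large enough. A union bound shows that all links are then estimated accurately with probability at least $1-\delta/2$.

Since $\sigma_k^2\ge r\ge\eta^2$, rounding up costs only a constant factor. So for every $k$,
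$$n_kN_k\le N:=\Big\lceil\frac{C\,r\,\ell^2\,(q+\log(2\ell/\delta))}{\tau\eta^2}\Big\rceil .$$
The same $N$ pool points can serve all levels. By (11), the expected number of requests is at most
$$\bar n=\frac{C\,r\,\overline W\,\ell^3\,(q+\log(2\ell/\delta))}{\eta^2},$$
and we may assume $\bar n\ge3\log(2/\delta)$. Stop the procedure if it needs more than $2\bar n$ labels. By the Chernoff bound, this happens with probability at most $\delta/2$. Finally, $2\bar n$ is within the bound stated in the lemma. ∎

## 5. Conclusion

For convex classes of boundaries, the disagreement coefficient and the metric entropy constrain each other. Their exponents satisfy $p/(2+p)\le\gamma\le\min(p,1)$, and the whole range occurs. Smoothness determines where a Hölder ball falls within this range, but convexity and $p<1$ already make the coefficient polynomially smaller than $1/\varepsilon$. Under the same two conditions, the entropy alone bounds the label complexity, at the rate previously known for Hölder boundaries under a stronger noise assumption.

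Two questions remain. We do not know whether the logarithm in Lemma 9 is needed. We also do not know whether, for $\kappa>1$, the Tsybakov rate of Corollary 13 is optimal for each individual convex class with entropy of order $u^{-p}$, as the noise-free rate is.

## References

M.-F. Balcan, A. Beygelzimer, and J. Langford. Agnostic active learning. In *International Conference on Machine Learning*, 2006.

A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. In *International Conference on Machine Learning*, 2009.

M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2:295–317, 1967.

C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162:73–141, 1989.

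R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54:2339–2353, 2008.

X. Chen and M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. In *Conference on Learning Theory*, 2021.

S. Dasgupta. Coarse sample complexity bounds for active learning. In *Advances in Neural Information Processing Systems*, 2005.

S. Dasgupta, D. Hsu, and C. Monteleoni. A general agnostic active learning algorithm. In *Advances in Neural Information Processing Systems*, 2007.

D. Donoho and P. Stark. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 49:906–931, 1989.

E. Friedman. Active learning for smooth problems. In *Conference on Learning Theory*, 2009.

S. Hanneke. A bound on the label complexity of agnostic active learning. In *International Conference on Machine Learning*, 2007.

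S. Hanneke. Rates of convergence in active learning. *Annals of Statistics*, 39:333–361, 2011.

S. Hanneke. Agnostic active learning is always better than passive learning. In *Advances in Neural Information Processing Systems*, 2025.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602, 2015.

M. Hardt and K. Talwar. On the geometry of differential privacy. In *Symposium on Theory of Computing*, 2010.

A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying sums of norms. In *Symposium on Foundations of Computer Science*, 2023. arXiv:2305.09049.

V. Koltchinskii. Rademacher complexities and bounding the excess risk in active learning. *Journal of Machine Learning Research*, 11:2457–2485, 2010.

S. Kulkarni, S. Mitter, and J. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 11:23–35, 1993.

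D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

A. Locatelli, A. Carpentier, and S. Kpotufe. An adaptive strategy for active learning with smooth decision boundary. In *Algorithmic Learning Theory*, 2018. arXiv:1711.09294.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 19:1145–1190, 2019.

S. Mahalanabis. A note on active learning for smooth problems. arXiv:1103.3095, 2011.

S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152:37–55, 2003.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20:326–350, 1975.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2310.18786.

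A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32:135–166, 2004.

J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific Journal of Mathematics*, 83:543–553, 1979.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

L. Wang. Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. *Journal of Machine Learning Research*, 12:2269–2292, 2011.

Y. Wiener, S. Hanneke, and R. El-Yaniv. A compression technique for analyzing disagreement-based active learning. *Journal of Machine Learning Research*, 16:713–745, 2015.

C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. In *Advances in Neural Information Processing Systems*, 2014.
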